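# Chattering and Second Order Conditions in an Adaptive Gradient Method for Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gradient method of Klessig and Polak halves its time mesh whenever progress becomes slow. Its convergence theorem leaves open whether the controls have any accumulation point. We show that mesh refinement by itself pushes the iterates away from saddle points, with no randomness. Our results concern Euler integration, bounded controls, and a tolerance which is divided by at least four at each refinement.

For a quartic problem in the plane, every run started in a prescribed ball stays bounded, attains the infimum of the cost in the limit, and has no $L_2$ accumulation point. For smooth problems with one input, after a fixed and arbitrarily small shift of the control variable, every bounded run has a relaxed limit which satisfies the Legendre condition. If the input is a steering angle, this limit satisfies the maximum principle. Finally, for generic control affine problems with quadratic control cost and a generic shift, every bounded run converges to a strict local minimizer, provided that the exact discrete gradient is used and the tolerance is divided by more than four.

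## 1. Introduction.

Consider the unconstrained optimal control problem

$$\min\ \phi(u)=g(x(T)),\qquad \dot x=f(x,u,t),\quad x(0)=x_0,\quad u\in L_\infty^m[0,T],\tag{1.1}$$

with $x(t)\in\mathbb R^n$. Put $z=(x,p)$ and $H(z,u,t)=p\cdot f(x,u,t)$. The state and costate $z(t,u)$ solve

$$\dot z=X(z,u,t):=(f,\,-f_x^Tp),\qquad x(0)=x_0,\quad p(T)=\nabla g(x(T)),\tag{1.2}$$

and the $L_2$ gradient of $\phi$ is $H_u(z(t,u),u(t),t)$.

Klessig and Polak [8] apply Armijo's gradient method to step functions, integrating numerically on the same mesh. When a step fails to lower the cost by a tolerance $\varepsilon$, they halve the mesh and multiply $\varepsilon$ by a constant $\alpha\in(0,1)$. They prove that regulated $L_2$ accumulation points of a bounded run are stationary, and they observe that a theorem of this kind says nothing when there are no accumulation points. Two questions arise. Can this happen for a simple problem? And does the adaptive method merely imitate the exact gradient method, or can it have better limits?

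One mechanism answers both questions. Just after a cell is halved, the control has the same value on the two halves, each of length $\eta$. The values of the gradient on the two halves differ by about $\eta\Gamma$, where

$$\Gamma=H_{ut}+H_{uz}X.\tag{1.3}$$

Let $\Pi$ be the orthogonal projection onto the sum of the eigenspaces of $H_{uu}$ with negative eigenvalues. Gradient steps amplify the component $\Pi\Gamma$, and every refinement supplies it anew. We shall deduce that suitable limits of the algorithm satisfy

$$H_u=0\quad\text{and}\quad \Pi\Gamma=0.\tag{1.4}$$

Along a differentiable stationary control, $\Gamma=-H_{uu}\dot u$. Thus, for one input, (1.4) says that the Legendre condition $H_{uu}\ge0$ holds wherever the control is moving.

All our results assume Euler integration and $\alpha\le1/4$.

* Theorem (3.8) establishes (1.4) for every bounded run, at all relaxed limits of the controls at which refinements occur, once a sparse set of levels is discarded. With several inputs, the second equation is obtained where $H_{uu}\le2I$.
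* Theorem (4.2) gives a polynomial problem on which every run started in a prescribed ball is a bounded minimizing sequence with no $L_2$ accumulation point.
* Section 5 shows that a shift $u\mapsto u+c(t)$ turns the mechanism into the classical conditions of Legendre, Pontryagin and Jacobi, for the classes of problems specified there.

The first two results concern the algorithm of [8] without any change.

Williamson and Polak [16] dealt with the possible absence of accumulation points by passing to relaxed controls, and we follow them in this. Adaptive discretization was developed further in [13], [14], with first order conclusions. Algorithms aimed at the maximum principle, such as [11], minimize the Hamiltonian explicitly.

On the question of compactness, Baillon [1] constructed an abstract convex gradient flow which converges only weakly, while Scagliotti [15] proved strong convergence of the gradient flow for analytic systems linear in the control, with quadratic control cost. For damped dynamics with a scalar, local double well energy, the formation of ever finer oscillations is obstructed [2], [5]. Our example is a planar version of that energy. We know of no earlier polynomial control problem on which a gradient method was shown to stay bounded without accumulating.

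Gradient methods are known to avoid strict saddles from almost every initial point [9], [12], or when noise is added [7]. The condition $\Pi\Gamma\neq0$ is a deterministic counterpart of the correlated negative curvature assumption of [3]. The gain from splitting a unit along a direction of negative curvature is used deliberately in [10], and rough initial controls are used to avoid saddles in [6]. Here the perturbation is the discretization error itself, and no initial control is exceptional.

Section 2 proves a theorem about an algorithm model. Section 3 shows that the method of [8] fits the model. Sections 4 and 5 contain the applications.

## 2. An Abstract Model of Refinement.

We write $|\cdot|$ for the euclidean norm, and $\|\cdot\|$ for the $L_2$ norm and for operator norms.

**2.1 Definition:** Let $\eta_j=2^{-j}T$. The *cells* of level $j$ are the intervals $[s\eta_j,(s+1)\eta_j)$, $0\le s<2^j$. Let $D_j$ be the space of $\mathbb R^m$ valued functions which are constant on these cells. When the level is understood, we write $t_s=s\eta_j$ and $u^s=u(t_s)$. A set $J$ of positive integers is *thin* if $\sum_{j\in J}1/j<\infty$. □

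**2.2 Algorithm Model:** Pass number $k=0,1,2,\dots$ has a level $j(k)$, functions $u_k,h_k\in D_{j(k)}$, and a step size $\lambda_k\in[0,1]$. It sets
$$u_{k+1}=u_k-\lambda_kh_k.$$
Either $j(k+1)=j(k)$, or else $j(k+1)=j(k)+1$ and $\lambda_k=0$. A pass of the second kind is a *refinement*. We require $j(k)\to\infty$. For $j>j(0)$, let $k_j$ be the first pass of level $j$, and put $v_j=u_{k_j}$. Note that $v_j\in D_{j-1}$. □

**2.3 Assumptions:** There are $C^1$ maps $G$ and $X$ from $\mathbb R^N\times\mathbb R^m\times[0,T]$ into $\mathbb R^m$ and $\mathbb R^N$, with $G_u$ symmetric. Either the $u_k$ are uniformly bounded, or $G$ and $X$ are periodic in every component of $u$. There are functions $z_k:[0,T]\to\mathbb R^N$ and a constant $C$ such that the following hold, apart from finitely many passes.

(i) $\sum_k\lambda_k\|h_k\|^2<\infty$.

(ii) If pass $k$ is a refinement, then $\|h_k\|\le C\eta_{j(k)}$.

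(iii) Each $z_k$ is bounded by $C$ and has Lipschitz constant $C$, and $\sup_t|z_k(t)-z_l(t)|\le C\|u_k-u_l\|$.

(iv) With $\eta=\eta_{j(k)}$, there are vectors $z_k^s$, one for each cell, such that

$$\begin{gathered}h_k^s=G(z_k^s,u_k^s,t_s),\qquad |z_k^s-z_k(t_s)|\le C\eta,\\ |z_k^{s+1}-z_k^s-\eta X(z_k^s,u_k^s,t_s)|\le C\eta\,(\eta+|u_k^{s+1}-u_k^s|).\quad\square\end{gathered}\tag{2.4}$$

In the periodic case, control values are taken on the torus whenever we speak of neighborhoods or limits.

**2.5 Definition:** Let $\Gamma=G_t+G_zX$, and let $\Pi$ be the projection onto the negative spectral subspace of $G_u$. Let $\Omega$ be the set of points $(z,u,t)$ at which $\Pi\Gamma\ne0$ and $G_u\le2I$. Let $\mu_j$ be the image of Lebesgue measure on $[0,T]$ under $t\mapsto(z_{k_j}(t),v_j(t),t)$. □

We shall show that the limits of the $\mu_j$, outside a thin set of levels, do not charge $\Omega$. The first step is an invariant cone argument.

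**2.6 Lemma:** Let $A\le2I$ be a symmetric matrix with negative spectral projection $\Pi$, and let $b$ be a vector with $\Pi b\neq0$. There exist $\rho,\kappa>0$ with the following property. Suppose that $\eta>0$, $d_0=0$, $\lambda_i\in[0,1]$, and
$$d_{i+1}=d_i-\lambda_ie_i,\qquad |e_i-Ad_i-\eta b|\le\rho(|d_i|+\eta),\qquad 0\le i\le l.$$
Then $|e_l|\ge\kappa\eta\exp\big(\kappa\sum_{i<l}\lambda_i\big)$.

**Proof:** By homogeneity we may take $\eta=1$. Choose $a>0$ such that all negative eigenvalues of $A$ are at most $-a$. Put $K=1+4|b|/a$ and
$$r_i=e_i-Ad_i-b,\qquad y_i=\Pi(Ad_i+b),\qquad N_i=|(I-\Pi)d_i|+K.$$
We have $y_{i+1}=(I-\lambda_iA)y_i-\lambda_iA\Pi r_i$. On the range of $I-\Pi$, the matrix $I-\lambda_iA$ has norm at most one. Since $|b|\le aK/4$, it follows that
$$|y_{i+1}|\ge(1+\lambda_ia)|y_i|-\lambda_i\|A\||r_i|,\qquad N_{i+1}\le(1+\lambda_ia/4)N_i+\lambda_i|r_i|.$$
Also $|\Pi d_i|\le(|y_i|+|b|)/a$, and hence $|d_i|+1\le|y_i|/a+N_i$.

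Put $M=K/|\Pi b|$, so that $N_0=M|y_0|$. Choose $\rho$ so that
$$\rho':=\rho(M+1/a)\le\min\{1/2,\ a/(2\|A\|),\ aM/4\}.$$
If $N_i\le M|y_i|$, then $|r_i|\le\rho'|y_i|$, and therefore
$$|y_{i+1}|\ge(1+\lambda_ia/2)|y_i|,\qquad N_{i+1}\le(1+\lambda_ia/2)M|y_i|\le M|y_{i+1}|.$$
By induction these inequalities hold throughout. Finally, $|e_l|\ge|y_l|-|r_l|\ge|y_l|/2$, and $1+\lambda a/2\ge(1+a/2)^\lambda$ for $\lambda\in[0,1]$. We may thus take $\kappa=\min\{|\Pi b|/2,\log(1+a/2)\}$. □

**2.7 Lemma:** Suppose that (2.3) holds. Every $\bar\zeta\in\Omega$ is the center of an open ball $B$ such that, for each $\delta>0$, the set $\{j:\mu_j(B)\ge\delta\}$ is thin.

**Proof:** Let $\rho,\kappa$ be given by (2.6) for $A=G_u(\bar\zeta)$ and $b=\Gamma(\bar\zeta)$. Let $B$ have radius $r$. We shall fix $r$ below, independently of $\delta$. Put $\ell=\min\{r,\delta r/(2\sqrt T)\}$. Consider a large $j$ with $\mu_j(B)\ge\delta$ and $\eta:=\eta_j\le r$.

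Let $K_j\le\infty$ be the supremum of those $k\ge k_j$ for which $\sum_{k_j\le i<k}\lambda_i\|h_i\|\le\ell$. We call the passes $k_j\le k\le K_j$ the *window* of $j$. Define
$$\Lambda(t)=\sum_{k_j\le i<K_j}\lambda_i|h_i(t)|.$$
Then $\int\Lambda\le\sqrt T\ell\le\delta r/2$. For every $k$ in the window, $|u_k(t)-v_j(t)|\le\Lambda(t)$ and $\|u_k-v_j\|\le\ell$.

Call a cell $I$ of level $j-1$ *good* if $(z_{k_j}(t),v_j(t),t)\in B$ for some $t\in I$, and the mean of $\Lambda$ on $I$ is at most $r$. The good cells have total length at least $\delta/2$. In a good cell, $\Lambda>4r$ on a set of measure at most $\eta/2$. Let $E$ consist of the points $t$ in the left halves of good cells for which both $\Lambda(t)\le4r$ and $\Lambda(t+\eta)\le4r$. Then $E$ has measure at least $\delta/8$.

Fix $t\in E$, lying in the good cell $I$, and fix $k$ in the window. Put $\eta'=\eta_{j(k)}$ and $q=\eta/\eta'$. At level $j(k)$, the points $t$ and $t+\eta$ lie in cells numbered $s$ and $s+q$, and all the cells $s,\dots,s+q$ lie in $I$. By (2.3)(iii) and (2.4), for $s\le i\le s+q$ we have
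$$|(z_k^i,u_k^i,t_i)-\bar\zeta|\le O(r)+|u_k^i-v_j(t)|,\qquad \eta'\sum_{i=s}^{s+q}|u_k^i-v_j(t)|\le\int_I\Lambda\le2\eta r.$$
The implied constants do not depend on $r,\delta,j,k$ or $t$. Summing the last inequality of (2.4) over $s\le i<s+q$, and using the Lipschitz continuity of $X$, we obtain
$$z_k^{s+q}-z_k^s=\eta X(\bar\zeta)+O(\eta r).$$

Since $t\in E$, the arguments of $G$ in the cells $s$ and $s+q$ are both within $O(r)$ of $\bar\zeta$. Put $d_k=u_k(t+\eta)-u_k(t)$. Because $G$ is $C^1$, we can now fix $r$ so small that

$$|h_k(t+\eta)-h_k(t)-Ad_k-\eta b|\le\rho(|d_k|+\eta).\tag{2.8}$$

Moreover $d_{k_j}=0$, because $v_j$ is constant on $I$. Lemma (2.6) therefore applies, with $e_k=h_k(t+\eta)-h_k(t)$. The sets $E$ and $E+\eta$ are disjoint, so integration over $E$ gives, for every $k$ in the window,

$$\|h_k\|\ge\frac{\kappa\sqrt\delta}{4}\,\eta_j\exp\Big(\kappa\sum_{k_j\le i<k}\lambda_i\Big).\tag{2.9}$$

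We use (2.9) twice. First, together with (2.3)(ii), it shows that every refinement in the window has level at most $j+Q$, where $Q$ does not depend on $j$. Hence the window is finite, and all its passes have levels between $j$ and $j+Q+1$. In particular, a given pass belongs to at most $Q+2$ of the windows under consideration.

Second, the $\|h_k\|$ are bounded, so (2.9) gives $\sum_{i=k_j}^{K_j}\lambda_i\le C_1j$, with $C_1$ independent of $j$. By the definition of $K_j$, we have $\sum_{i=k_j}^{K_j}\lambda_i\|h_i\|>\ell$. The Schwarz inequality yields
$$\sum_{i=k_j}^{K_j}\lambda_i\|h_i\|^2\ge\frac{\ell^2}{C_1j}.$$
Summing over $j$ and using (2.3)(i) proves the lemma. □

**2.10 Theorem:** Suppose that (2.3) holds. There is a thin set $J$ such that every weak accumulation point $\mu$ of $\{\mu_j\}_{j\notin J}$ satisfies $G=0$ $\mu$-a.e. and $\mu(\Omega)=0$.

**Proof:** Pass $k_j-1$ is a refinement at the control $v_j$. Hence (2.3)(ii)–(iv) give $\int|G|^2d\mu_j\to0$, which proves the first assertion.

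Cover $\Omega$ by countably many of the balls in (2.7), and let $\delta$ range over $1,1/2,1/3,\dots$. This gives countably many thin sets $J_1,J_2,\dots$. Delete finitely many elements of $J_i$, so that the reciprocals of the remaining ones have sum at most $2^{-i}$, and let $J$ be the union of what remains. Then $J$ is thin, and $\mu_j(B)\to0$ along $j\notin J$ for each ball $B$ of the cover. These balls are open, so $\mu(B)=0$ for each of them. □

## 3. The Klessig–Polak Algorithm.

We return to problem (1.1).

**3.1 Assumptions:** (i) The function $g$ is $C^2$, and $f$, $f_x$, $f_u$ are $C^1$ in $(x,u,t)$.

(ii) For each $R$, the states produced by controls with $|u(t)|\le R$ exist on $[0,T]$ and are uniformly bounded. □

**3.2 Definition:** For $u\in D_j$ and $\eta=\eta_j$, put
$$x^0=x_0,\qquad x^{s+1}=x^s+\eta f(x^s,u^s,t_s),\qquad \phi_j(u)=g(x^{2^j}),\qquad p^{2^j}=\nabla g(x^{2^j}).$$
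The search direction $h(j,u)\in D_j$ has the values $H_u(z^s,u^s,t_s)$, where $z^s$ is computed in one of two ways.

(a) Put $\bar x^{2^j}=x^{2^j}$ and
$$(\bar x^s,p^s)=(\bar x^{s+1},p^{s+1})-\eta X(\bar x^{s+1},p^{s+1},u^s,t_s),\qquad z^s=(\bar x^{s+1},p^{s+1}).$$

(b) Put
$$p^s=p^{s+1}+\eta f_x(x^s,u^s,t_s)^Tp^{s+1},\qquad z^s=(x^s,p^{s+1}).\quad\square$$

Version (a) is the first order scheme of [8]. Using $x^{s+1}$ in place of $\bar x^{s+1}$ in $z^s$ would change nothing below. In version (b), $h(j,u)$ is the exact $L_2$ gradient of $\phi_j$ on $D_j$. Unless we say otherwise, either version may be used.

**3.3 Algorithm** ([8], (4.38)):

*Step 0:* Choose a level $j=j_0$, a control $u\in D_j$, and numbers $\varepsilon>0$, $\alpha,\beta\in(0,1)$, $\lambda_{\min}\in(0,1]$.

*Step 1:* Let $h=h(j,u)$.

*Step 2:* Try $\lambda=1$, and then those of $\beta,\beta^2,\dots$ which are at least $\varepsilon\lambda_{\min}$. Stop at the first for which $\phi_j(u-\lambda h)-\phi_j(u)\le-\lambda\|h\|^2/2$.

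*Step 3:* If such a $\lambda$ was found and it lowers $\phi_j$ by at least $\varepsilon$, replace $u$ by $u-\lambda h$. Otherwise replace $(j,\varepsilon)$ by $(j+1,\alpha\varepsilon)$. Return to Step 1. □

We number the passes through Steps 1–3 as in (2.2). Thus every run is infinite, and a run which jams is eventually constant. We call a run *bounded* if $\sup_{k,t}|u_k(t)|<\infty$. If $f$ is periodic in every component of $u$, we regard the controls as angles, and every run counts as bounded.

The following estimates are proved in Appendix A.

**3.4 Lemma:** Suppose that (3.1) holds, and let $R>0$. There is a constant $C$ such that, for controls bounded by $R$ and all large $j$, the functions $z(\cdot,u)$ and the vectors $z^s$ satisfy the estimates in (2.3)(iii),(iv), with $G=H_u$. Furthermore, for $u\in D_j$, $h=h(j,u)$ and $\lambda\in[0,1]$,
$$|\phi_j(u)-\phi(u)|\le C\eta_j,\qquad\|h-\nabla\phi(u)\|\le C\eta_j,$$
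$$\phi_j(u-\lambda h)-\phi_j(u)\le-\lambda\|h\|^2+C\lambda\eta_j\|h\|+C\lambda^2\|h\|^2.\tag{3.5}$$
In version (b), the term $C\lambda\eta_j\|h\|$ may be omitted. In the periodic case no bound $R$ is needed. □

**3.6 Lemma:** Suppose that (3.1) holds and $\alpha\le1/4$. Every bounded run of (3.3) satisfies (2.2) and (2.3), and $\phi(u_k)$ converges. In version (b) with $\alpha<1/4$, we also have $\|h_k\|\to0$, and $\|h_k\|=o(\eta_{j(k)})$ along the refinements.

**Proof:** At a fixed level, $\phi_j$ is bounded below along the run, and every accepted step lowers it by a fixed amount. Hence $j(k)\to\infty$.

The bounded sequence $\phi_{j(k)}(u_k)$ falls by at least $\lambda_k\|h_k\|^2/2$ at an accepted step, and it rises by at most $O(\eta_j)$ at the refinement of level $j$. Since $\sum\eta_j<\infty$, we obtain (2.3)(i) and the convergence of $\phi(u_k)$.

Let $j$ be large and suppose that $\|h\|\ge4C\eta_j$. By (3.5), the test of Step 2 holds for all $\lambda\le\min\{1,1/(4C)\}$. So Step 2 finds a $\lambda\ge\bar\lambda:=\beta\min\{1,1/(4C)\}$, and this lowers $\phi_j$ by at least $\bar\lambda\|h\|^2/2$. Consequently, at a refinement,
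$$\|h\|\le\max\{4C\eta_j,\ (2\varepsilon/\bar\lambda)^{1/2}\}.$$
Since $\varepsilon=O(\alpha^j)$, this proves (2.3)(ii).

In version (b), the restriction $\|h\|\ge4C\eta_j$ is not needed. Then $\|h\|=O(\alpha^{j/2})$ at refinements, and all late accepted steps have $\lambda_k\ge\bar\lambda$. Together with (2.3)(i), this gives the last assertions. □

**3.7 Definition:** Let $U$ be a compact set, or the torus, containing the values of a bounded run. A *relaxed control* is a measure $\nu=dt\,\nu_t(du)$ on $[0,T]\times U$, where the $\nu_t$ are probability measures. Its state and costate $z(t,\nu)$ solve (1.2) with $X$ averaged against $\nu_t$, and its cost is $\phi(\nu)=g(x(T,\nu))$. An ordinary control is identified with $dt\,\delta_{u(t)}$. Statements about $H$ which hold "$\nu$-a.e." refer to the points $(z(t,\nu),u,t)$. □

We use two standard facts [17]. Every sequence of controls with values in $U$ has a subsequence converging weakly to a relaxed control. Along such a subsequence, the states and costates converge uniformly to those of the limit.

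**3.8 Theorem:** Suppose that (3.1) holds and $\alpha\le1/4$. For every bounded run of (3.3) there is a thin set $J$ such that each relaxed accumulation point $\nu$ of $\{v_j\}_{j\notin J}$ has the following properties.

(i) $\phi(\nu)=\lim_k\phi(u_k)$.

(ii) $H_u=0$ $\nu$-a.e.

(iii) $\Pi\Gamma=0$ at $\nu$-almost every point where $H_{uu}\le2I$. If $m=1$, then $\Pi\Gamma=0$ $\nu$-a.e.

**Proof:** Apply (3.6) and (2.10). If $v_j\to\nu$ along a subsequence, then $\mu_j$ converges to the image of $\nu$ under $(t,u)\mapsto(z(t,\nu),u,t)$. For the last assertion, note that $\Pi=0$ when $m=1$ and $H_{uu}>2$. □

We shall call these accumulation points the *principal limits* of the run. There is at least one, because the complement of a thin set is infinite. If the whole run converges, in $L_2$ or in the relaxed sense, then its limit is principal.

**3.9 Remark:** Conclusion (iii) cannot be replaced by $H_{uu}\ge0$. For the cost $\int(u^2-1)^2dt$, the run started at $u=0$ never moves. The bound $H_{uu}\le2I$ is a normalization of the unit trial step. For controls in a given compact set, it can be ensured by multiplying $g$ by a small constant. □

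**3.10 Remark:** The exact gradient method does not have property (iii). Let $Q(t)$ be the rotation of the plane through the angle $t$, put $w=Q(t)u$, and take
$$\phi(u)=\int_0^T\big[\tfrac12(w_1-1)^2+\tfrac14(w_2^2-1)^2\big]dt.$$
From $u=0$, Armijo's method with exact gradients reaches $w=(1,0)$ in one step and stops. There $H_{uu}$ has eigenvalues $\pm1$, and $\dot u$ is a unit vector in the negative eigenspace, so that $\Pi\Gamma\neq0$. By (3.8), no bounded run of (3.3) with $\alpha\le1/4$ converges to this control. □

## 4. An Application to a Problem of Bolza.

Let $T=1$, $m=2$ and $\gamma>0$. Put $c(t)=(t,t^2)$ and $w=u+c(t)$. Consider

$$\min\ \gamma\int_0^1\big[\tfrac12|y|^2+\tfrac14(|w|^2-1)^2\big]dt,\qquad\dot y=w,\quad y(0)=0\in\mathbb R^2.\tag{4.1}$$

With the running cost as a third state, this is a problem (1.1) with polynomial data, and it satisfies (3.1). The third costate equals one, both in (1.2) and in (3.2). In this section, $p$ denotes the costate of $y$.

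**4.2 Theorem:** Let $R>0$, $\gamma\le1/(3(R+4)^2)$ and $\alpha\le1/4$. Apply (3.3) to (4.1), starting at any level from any step function with $|u_0(t)|\le R$. Then the run is bounded, $\phi(u_k)\to0=\inf\phi$, and $\{u_k\}$ has no accumulation point in $L_2$. In particular, the algorithm does not jam.

**Proof:** We first prove boundedness. Put $w^s=u^s+c(t_s)$, and suppose that $|w^s|\le\varrho$ for all $s$, where $\sqrt2\le\varrho\le R+4$. Then $|y^s|\le\varrho$ and $|p^s|\le\gamma\varrho$. A step replaces $w^s$ by
$$\big(1-\lambda\gamma(|w^s|^2-1)\big)w^s-\lambda p^{s+1}.$$
The function $r\mapsto r-\lambda\gamma(r^3-r)$ is increasing on $[0,R+4]$. So the new value has norm at most $\varrho-\lambda\gamma\varrho(\varrho^2-2)\le\varrho$.

Initially we may take $\varrho=R+\sqrt2$. The passage to level $j$ raises the bound by at most $\sqrt5\,2^{-j}$. Since $\sqrt2+\sqrt5<4$, we have $|w^s|\le R+4$ throughout the run.

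Now let $\nu$ be a principal limit, with state $y$ and costate $p$. We have $\dot p=-\gamma y$, $p(1)=0$, and
$$H_u=p+\gamma(|w|^2-1)w,\qquad H_{uu}=\gamma\big[(|w|^2-1)I+2ww^T\big],\qquad\Gamma=H_{uu}\dot c-\gamma y.$$
The bound on $w$ gives $H_{uu}\le I$. By (3.8), both $H_u=0$ and $\Pi\Gamma=0$ hold $\nu$-a.e.

Write $\times$ for the determinant of two vectors in the plane. The equation $H_u=0$ gives $w\times p=0$, and hence $\dot y\times p=0$ a.e. Since also $y\times\dot p=0$ and $y(0)=0$, we get $y\times p\equiv0$. Therefore $\dot p\times p\equiv0$, and the direction of $p$ is constant on each component $I$ of $\{t:p(t)\ne0\}$.

Let $e$ be a unit vector perpendicular to $p$ on such an interval $I$. It is also perpendicular to $y$ and, $\nu$-a.e., to $w$. Thus $e$ is an eigenvector of $H_{uu}$ with eigenvalue $\gamma(|w|^2-1)$, and
$$e\cdot\Gamma=\gamma(|w|^2-1)\;e\cdot(1,2t).$$
The last factor vanishes for at most one $t$. So $\Pi\Gamma=0$ forces $|w|\ge1$ $\nu$-a.e. over $I$, and then
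$$p\cdot w=\gamma(1-|w|^2)|w|^2\le0.$$
It follows that $p\cdot\dot y\le0$ a.e. on $[0,1]$. But
$$0=[\,p\cdot y\,]_0^1=\int_0^1\big(p\cdot\dot y-\gamma|y|^2\big)dt,$$
so that $y\equiv0$ and $p\equiv0$.

The equation $H_u=0$ now leaves only $|w|=1$ and $w=0$. At $w=0$ we have $\Pi=I$ and $\Gamma=-\gamma\dot c\ne0$, which is excluded. Hence $|w|=1$ $\nu$-a.e., and $\phi(\nu)=0$. By (3.8)(i), $\phi(u_k)\to0$.

An $L_2$ accumulation point of the bounded sequence $\{u_k\}$ would be an ordinary control of cost zero. It would satisfy both $y\equiv0$ and $|\dot y|=1$ a.e., which is impossible. □

Thus the convergence theorem of [8] is vacuous for every one of these runs, although each of them solves a nonconvex problem globally. The reason is not a lack of stationary controls, since $w\equiv0$ is one.

## 5. Applications to the Conditions of Legendre, Pontryagin and Jacobi.

For $c\in C^1([0,T],\mathbb R^m)$, the *shift* of (1.1) by $c$ is the problem with dynamics $f(x,u+c(t),t)$. It is the original problem in the variable $w=u+c$, and we state our conclusions in that variable. Shifting preserves (3.1), and it replaces $\Gamma$ by $\Gamma+H_{uu}\dot c$.

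**5.1 Definition:** A function $c\in C^1$ is *rough* if, for all Lipschitz functions $\xi:[0,T]\to\mathbb R^m$ and $b:[0,T]\to\mathbb R$, the set
$$\{t:\xi(t)\ne0,\ \xi(t)\cdot\dot c(t)=b(t)\}$$
has measure zero. □

An explicit rough function is given in (B.1). Its nonzero multiples are rough, so the shift may be arbitrarily small. It does not depend on $f$ or $g$.

**5.2 Theorem:** Suppose that (3.1) holds, $f$ is $C^3$, and $\alpha\le1/4$. Let $\nu$ be a principal limit of a bounded run of (3.3) on a rough shift of (1.1).

(i) If $m=1$, then $H_{uu}\ge0$ $\nu$-a.e.

(ii) For any $m$, we have $H_{uu}\ge0$ at $\nu$-almost every point where $H_{uu}$ is nonsingular and $H_{uu}\le2I$.

**Proof:** Assertion (i) follows from (ii), so we prove (ii).

By the implicit function theorem, the set where $H_u=0$ and $H_{uu}$ is nonsingular is covered by countably many graphs $w=\omega(z,t)$ of Lipschitz maps. We may take them so small that $H_{uu}$, $\Pi$ and $\Gamma$ are Lipschitz on each. Substitute the Lipschitz function $z(t,\nu)$ into one of these graphs. For a coordinate vector $e$, the functions
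$$\xi=H_{uu}\Pi e,\qquad b=-e\cdot\Pi\Gamma$$
become Lipschitz functions of $t$ on a subset of $[0,T]$, and they extend to Lipschitz functions on $[0,T]$.

Wherever $\Pi(\Gamma+H_{uu}\dot c)=0$, we have $\xi\cdot\dot c=b$. Wherever $\Pi\ne0$, we have $\xi\ne0$ for some $e$. By (5.1), the two conditions hold together only on a null set of times. The conclusion now follows from (3.8), applied to the shifted problem. □

**5.3 Corollary:** In the setting of (5.2), let $m=1$, or let $H_{uu}\le2I$ hold $\nu$-a.e. Suppose that each critical point of $H(z(t,\nu),\cdot,t)$ either is a global minimizer, or has a nonsingular Hessian with a negative eigenvalue. Then $\nu$ satisfies Pontryagin's principle:
$$H(z(t,\nu),w,t)=\min_{w'}H(z(t,\nu),w',t)\qquad\nu\text{-a.e.}$$
Suppose in addition that the dynamics are $\dot y=A(t)y+b(w,t)$, and that the cost is
$$g_0(y(T))+\int_0^T[V(y,t)+W(w,t)]\,dt,$$
with $g_0$ and $V(\cdot,t)$ convex. Then the costs along the run converge to the global infimum.

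**Proof:** The first assertion follows from (3.8)(ii) and (5.2). For the second, let $w'$ be any bounded control. Convexity in $y$ and an integration by parts against the costate of $\nu$ give
$$\phi(w')-\phi(\nu)\ge\int_0^T\Big[H(z(t,\nu),w'(t),t)-\int H(z(t,\nu),w,t)\,\nu_t(dw)\Big]dt\ge0.$$
Now use (3.8)(i). □

**5.4 Example:** Let the input be a steering angle, so that
$$f=f_0(x,t)+f_1(x,t)\cos w+f_2(x,t)\sin w.$$
As a function of $w$, the Hamiltonian is either constant, or has exactly one minimum and one nondegenerate maximum on the circle. Every run is bounded. Hence, under the assumptions on the data and on $\alpha$ in (5.2), Corollary (5.3) applies to a rough shift for every initial control.

Sometimes no shift is needed. Let $\dot x=Ax+B(\cos u,\sin u)^T$, let $g$ be convex and $C^2$, and suppose that $(A,Be)$ is controllable for every nonzero $e\in\mathbb R^2$. Let $p$ be the costate of a principal limit. If $p\equiv0$, Pontryagin's principle is trivial.

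Otherwise, the analytic function $\sigma=B^Tp$ does not stay in a line through the origin, so $\sigma\times\dot\sigma\ne0$ a.e. At the critical points of $H$ we have $|\Gamma|=|\sigma\times\dot\sigma|/|\sigma|$. Thus (3.8) excludes the maxima of $H$. With $\alpha\le1/4$, the original algorithm therefore attains the global infimum from every initial control. □

Refinement can also remove saddles which satisfy the Legendre condition. Consider

$$\min\ \Psi(w)=g(y(T))+\tfrac\gamma2\|w\|^2,\qquad\dot y=a(y,t)+B(y,t)w,\quad y(0)=y_0,\tag{5.5}$$

where $\gamma>0$, the functions $a,B,g$ are $C^2$, and (3.1)(ii) holds. A stationary control is *nondegenerate* if the Hessian $\Psi''$ there is invertible on $L_2$.

Nondegeneracy is generic, by the usual shooting argument. Solve the state and costate equations from $(y_0,p_0)$ with $w=-B^Tp/\gamma$, and put $S(p_0)=p(T)-\nabla g(y(T))$. The stationary controls for the terminal cost $g(y)+q\cdot y$ come from the solutions of $S(p_0)=q$. A null vector of the Hessian gives a null vector of $S'(p_0)$, and the Hessian is $\gamma I$ plus a compact operator. By Sard's theorem, for almost every $q$ all stationary controls are nondegenerate.

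**5.6 Theorem:** Suppose that all stationary controls of (5.5) are nondegenerate. There is a countable union $\mathcal N$ of proper closed affine subspaces of $C^1([0,T],\mathbb R^m)$ with the following property. Let $c\notin\mathcal N$ and $\alpha<1/4$, and use version (b) of (3.2). Then every bounded run of (3.3) on the shift by $c$ converges in $L_2$ to a stationary control at which $\Psi''$ is positive definite. In particular, the limit is a strict local minimizer.

**Proof:** Let $\Psi_j$ be the Euler approximation of $\Psi$, and let $c_j\in D_j$ have the values $c(t_s)$. Put $w_k=u_k+c_{j(k)}$. Within level $j$, the $w_k$ follow the gradient method for $\Psi_j$, a function which does not depend on $c$. The passage to level $j$ adds $c_j-c_{j-1}$. This function vanishes on the left halves of the old cells, and it equals $\eta_j(\dot c+o(1))$ on the right halves. Hence

$$(c_j-c_{j-1})/\eta_j\to\dot c/2\quad\text{weakly in }L_2.\tag{5.7}$$

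By (3.4) and (3.6), $\nabla\Psi(w_k)=\gamma w_k+B^Tp\to0$ in $L_2$. The functions $B^Tp$ are uniformly bounded and uniformly Lipschitz, so $\{w_k\}$ is precompact in $L_2$. Since $\|w_{k+1}-w_k\|\to0$, its accumulation points form a connected set of stationary controls.

The stationary controls with a given uniform bound form a compact set, and by nondegeneracy each is isolated in it. This set is therefore finite. Thus the run converges to some $\hat w$, and there are only countably many stationary controls altogether.

Put $A=\Psi''(\hat w)$, and suppose that its negative spectral projection $P$ is not zero. By (B.2), $P$ has finite rank, and

$$\nabla\Psi_j(w)-\nabla\Psi_j(w')=A(w-w')+o(\|w-w'\|)\tag{5.8}$$

as $j\to\infty$ and the uniformly bounded controls $w,w'\in D_j$ tend to $\hat w$.

Let $\omega_j$ be the last iterate of level $j$, and put $e_k=w_k-\omega_j$ for the passes of that level. By (3.6), $\nabla\Psi_j(\omega_j)=o(\eta_j)$. By (3.4), the gradient at the first pass of level $j$ is $O(\eta_j)$. As $A$ is invertible, (5.8) gives $\|e_{k_j}\|=O(\eta_j)$.

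Since $\Psi_j$ decreases within the level, integration of (5.8) gives
$$\langle Ae_k,e_k\rangle\le O(\eta_j^2)+o(\|e_k\|^2).$$
The operator $A$ is positive definite on the range of $I-P$. Hence $\|e_k\|=O(\|Pe_k\|+\eta_j)$. Using (5.8) again, we find a constant $a_0>0$ such that, at every accepted step of level $j$,
$$\|Pe_{k+1}\|\ge(1+\lambda_ka_0)\|Pe_k\|-\lambda_k\,o(\|Pe_k\|+\eta_j).$$

For fixed $\delta>0$ and large $j$, the inequality $\|Pe_k\|\ge\delta\eta_j$ would therefore persist to the end of the level. But there $e_k=0$. So $Pe_{k_j}=o(\eta_j)$. Since $e_{k_j}=\omega_{j-1}+c_j-c_{j-1}-\omega_j$, it follows from (5.7) that

$$P\dot c=2\lim_{j\to\infty}P(\omega_j-\omega_{j-1})/\eta_j.\tag{5.9}$$

Suppose that another such run, with a shift $\tilde c$, converges to the same $\hat w$. Its last iterates also satisfy $\nabla\Psi_j(\tilde\omega_j)=o(\eta_j)$, so (5.8) gives $\omega_j-\tilde\omega_j=o(\eta_j)$. Then (5.9) gives $P\dot c=P\dot{\tilde c}$.

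Hence the shifts for which some bounded run converges to $\hat w$ lie in one proper closed affine subspace. Take for $\mathcal N$ the union of these subspaces over all stationary controls with $P\neq0$. □

These subspaces remain proper in $C^\infty$. By Baire's theorem, there are therefore arbitrarily small smooth shifts outside $\mathcal N$.

## Appendix A: Estimates for the Euler Formulas

**Proof of Lemma (3.4):** By (3.1)(ii) and the linearity of the costate equation, all $z(t,u)$ with $|u|\le R$ lie in a fixed ball. Enlarge its radius by one. For $z$ in the enlarged ball and $|u|\le R$, the maps $X$, $H_u$ and $\nabla g$ are bounded and Lipschitz. The Gronwall inequality, used forwards for $x$ and then backwards for $p$, gives the estimates in (2.3)(iii).

A control $u\in D_j$ is constant on each cell. Hence the exact solution satisfies each recursion in (3.2) with a defect $O(\eta_j^2)$. The discrete Gronwall inequality gives $x^s-x(t_s)=O(\eta_j)$. The terminal data of the backward recursions are then correct to $O(\eta_j)$, and the same inequality gives errors $O(\eta_j)$ in $\bar x^s$ and $p^s$. For large $j$, induction on $s$ shows that the recursions stay in the enlarged ball, which justifies the use of the Lipschitz constants. This proves the bounds on $z^s-z(t_s,u)$, on $\phi_j-\phi$, and on $h-\nabla\phi$.

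Each component of $z^{s+1}-z^s$ is $\eta_j$ times the corresponding component of $X$. That component is evaluated at the control $u^s$ or $u^{s+1}$, and at a point within $O(\eta_j)$ of $(z^s,t_s)$. This gives the last inequality of (2.4).

Finally, $h$ is uniformly bounded, so the trial controls $u-\lambda h$ obey a fixed larger bound, to which the preceding arguments also apply. For two such controls $u,u'\in D_j$, the discrete Gronwall inequality gives
$$\max_s|z^s(u)-z^s(u')|\le C\|u-u'\|.$$
By the formula in version (b), $\nabla\phi_j$ is therefore Lipschitz in $L_2$, uniformly in $j$. Also $h-\nabla\phi_j(u)$ is $O(\eta_j)$ in version (a) and zero in version (b). Taylor's formula now gives (3.5).

In the periodic case, all these bounds are uniform in $u\in\mathbb R^m$. □

## Appendix B: Rough Shifts and Discrete Hessians

**B.1 Lemma:** Let $\sigma(t)$ be the distance from $t$ to the nearest integer, and let $e_1,e_2,\dots$ run cyclically through the coordinate vectors of $\mathbb R^m$. Then the function defined by
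$$c(0)=0,\qquad\dot c(t)=\sum_{k\ge1}\frac{\sigma((k!)^2t)}{k!}\,e_k$$
is rough.

**Proof:** Let $\xi$ and $b$ be Lipschitz. It suffices to show that, for each coordinate vector $e$ and each $\delta>0$, the set
$$Z=\{t:|\xi\cdot e|\ge2\delta,\ \xi\cdot\dot c=b\}$$
is null. Take a large $k$ with $e_k=e$. Let $S_k$ be the $k$-th partial sum of the series, and put $F=\xi\cdot S_k-b$.

The $k$-th term is linear on intervals of length $1/(2(k!)^2)$. On such an interval which meets $Z$, the function $\xi\cdot e$ has constant sign and modulus at least $\delta$, and
$$\dot F=\pm k!\,\xi\cdot e+O((k-1)!).$$
So $F$ is monotone there, with $|\dot F|\ge\delta k!/2$.

On $Z$ we have $|F|=O(1/(k+1)!)$, by the bound on the tail of the series. Thus $Z$ occupies a fraction $O(1/k)$ of each interval. Let $k\to\infty$. □

**B.2 Lemma:** For problem (5.5), $\Psi''(\hat w)=\gamma I+K$ with $K$ compact. If $j_i\to\infty$ and the uniformly bounded controls $w_i\in D_{j_i}$ tend to $\hat w$ in $L_2$, then
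$$\sup\{\|\Psi_{j_i}''(w_i)v-\Psi''(\hat w)v\|:v\in D_{j_i},\ \|v\|\le1\}\to0.$$
Likewise, $\Psi''$ is continuous in operator norm on uniformly bounded sets of controls.

**Proof:** Let $\xi,\xi'$ be the variations of the state caused by $v,v'$. Since the dynamics are affine in the control,
$$\langle Kv,v'\rangle=g''[\xi(T),\xi'(T)]+\int_0^T\big(H_{yy}[\xi,\xi']+H_{yw}[\xi,v']+H_{yw}[\xi',v]\big)dt.$$
The operator $K_i=\Psi_{j_i}''(w_i)-\gamma I$ on $D_{j_i}$ is given by the same formula, with the discrete states, costates and variations.

Let $v_i,v_i'\in D_{j_i}$ converge weakly to $v,v'$. The piecewise linear interpolants of the discrete variations are bounded in $H^1$, and the coefficients of their equations converge strongly in $L_2$. Hence they converge uniformly to $\xi,\xi'$. Each term of the formula contains at most one factor which converges only weakly. Therefore $\langle K_iv_i,v_i'\rangle\to\langle Kv,v'\rangle$.

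The same argument without discretization shows that $K$ is compact and that $\langle Kv_i,v_i'\rangle\to\langle Kv,v'\rangle$. We may let $v_i'$ be arbitrary in $L_2$, since projection onto $D_{j_i}$ changes neither its weak limit nor $\langle K_iv_i,v_i'\rangle$.

If the supremum in the lemma did not tend to zero, weak compactness of the unit ball would contradict these two limits. The continuity of $\Psi''$ is proved in the same way. □

**Conclusion:** Adaptive integration was introduced to save computing time. It also changes the limits of the gradient method. A newly halved cell carries an error which descent amplifies in directions of negative curvature. This can force second order conditions and global optimality, regardless of the initial control. In problem (4.1), where the optimum is attained only by relaxed controls, it forces chattering and leaves the classical convergence theorem vacuous.

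We have not treated $\alpha>1/4$, higher order integration formulas, or the Jacobi condition for version (a). We also do not know whether the thin set in (3.8), or the bound $H_{uu}\le2I$ for several inputs, can be removed.

## References:

[1] J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal., 28 (1978), pp. 369–376.

[2] J. M. Ball, P. J. Holmes, R. D. James, R. L. Pego and P. J. Swart, On the dynamics of fine structure, J. Nonlinear Sci., 1 (1991), pp. 17–70.

[3] H. Daneshmand, J. Kohler, A. Lucchi and T. Hofmann, Escaping saddles with stochastic gradients, Proc. ICML, 2018.

[4] L. Armijo, Minimization of functions having Lipschitz continuous first partial derivatives, Pacific J. Math., 16 (1966), pp. 1–3.

[5] G. Friesecke and J. B. McLeod, Dynamics as a mechanism preventing the formation of finer and finer microstructure, Arch. Rational Mech. Anal., 133 (1996), pp. 199–247.

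[6] P. Gassiat and F. Suciu, A gradient flow on control space with rough initial condition, arXiv:2407.11817.

[7] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, How to escape saddle points efficiently, Proc. ICML, 2017.

[8] R. Klessig and E. Polak, An adaptive algorithm for unconstrained optimization with an application to optimal control, Univ. of California, Berkeley, Electronics Research Laboratory, Memorandum No. ERL-M297, 1971.

[9] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent only converges to minimizers, Proc. COLT, 2016.

[10] Q. Liu, L. Wu and D. Wang, Splitting steepest descent for growing neural architectures, Proc. NeurIPS, 2019.

[11] D. Q. Mayne and E. Polak, First-order strong variation algorithms for optimal control, J. Optim. Theory Appl., 16 (1975), pp. 277–301.

[12] I. Panageas and G. Piliouras, Gradient descent only converges to minimizers: non-isolated critical points and invariant regions, arXiv:1605.00405.

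[13] O. Pironneau and E. Polak, Consistent approximations and approximate functions and gradients in optimal control, SIAM J. Control Optim., 41 (2002), pp. 487–510.

[14] E. Polak, On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems, Math. Programming, 62 (1993), pp. 385–414.

[15] A. Scagliotti, A gradient flow equation for optimal control problems with end-point cost, arXiv:2107.00556.

[16] L. J. Williamson and E. Polak, Relaxed controls and the convergence of optimal control algorithms, SIAM J. Control Optim., 14 (1976), pp. 737–756.

[17] J. Warga, Optimal control of differential and functional equations, Academic Press, 1972.
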